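# The Shamanskii Method at Generic Multiple Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shamanskii method, with $m$ steps per derivative, at roots with a one-dimensional null space and multiplicity $\mu$, under explicit generic conditions on the second derivative. Linear convergence is understood to include a positive lower bound on the ratios of successive errors. If $\mu\ge4$ and $m\ge2$, no sequence of iterates converges linearly unless $3^m-1$ divides $\mu-3$ or $3(m+1)$ divides $\mu$. For even $\mu\ge4$, Newton's method has a linearly convergent sequence exactly when $\mu$ is a power of two. Nevertheless, for every $\mu\ge4$, alternating a Newton step with a Shamanskii cycle of length $m\ge\mu-1$ gives local convergence with ratio $1-1/\mu$ from generic directions. For known $\mu\ge3$, an extrapolated cycle with a large enough correction parameter converges locally q-quadratically from such directions, using one derivative and $2\mu-1$ function evaluations per step.

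## 1. Introduction

Let $F$ be a smooth map of a real Banach space $E$ into itself, with $F(x^*)=0$, and write $\tilde x=x-x^*$. One cycle of the Shamanskii method [12] takes $m$ steps with the derivative at a base point $x$:

$$y_0=x,\qquad s_j=-F'(x)^{-1}F(y_j),\qquad y_{j+1}=y_j+s_j,\qquad S^{(m)}(x)=y_m. \tag{1.1}$$

The iterates are $x_{n+1}=S^{(m)}(x_n)$, and $S^{(1)}$ is Newton's method. At a nonsingular root the q-order is at least $m+1$. Brent [2] showed that reusing the derivative pays, and pays more as the dimension grows.

Kelley [8] carried this conclusion over to singular roots of order $k$ that satisfy the usual regularity assumption [4], [5]. At such roots $S^{(m)}$ converges linearly from a cone, with ratio $r_{k,m}$ given by

$$r_{k,1}=\frac{k}{k+1},\qquad r_{k,j+1}=\Big(1-\frac{r_{k,j}^k}{k+1}\Big)r_{k,j}. \tag{1.2}$$

He observed that the most efficient $m$ hardly depends on $k$. He also obtained, with one derivative per step, any q-order below $(1+\sqrt5)/2$ for $k=1$ and below $\sqrt2$ for $k>1$. Mannel [11] has since analyzed a variant for $k=1$.

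For double roots regularity is no restriction. For higher multiplicity it requires a whole quadratic form to vanish, whereas the multiplicity only makes that form vanish on the null space. A typical root of multiplicity three or more is therefore irregular. We ask what reuse of the derivative does at these roots. It turns out that a fixed $m$ is usually fatal, but that reuse at every second derivative produces convergence where Newton's method fails.

We assume that $F'(x^*)$ has null space $N=\operatorname{span}\phi$, with $\|\phi\|=1$, and closed range $X$, and that $E=N\oplus X$. Let $P_N$ and $P_X$ be the associated projections, and let $\hat F$ be the restriction of $F'(x^*)$ to $X$. Put

$$P_NF(x)=f(x)\phi,\qquad P_N\tilde x=t\phi,\qquad v=G(x)=\hat F^{-1}P_XF(x).$$

Then $(t,v)$ are local coordinates, and $\tilde x=t\phi+v+O(\|\tilde x\|^2)$. We write $f=\Phi(t,v)$ and denote the curve $v=0$ by $\Gamma$. The root has *multiplicity* $\mu$ if

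$$g(t):=\Phi(t,0)=at^\mu+O(t^{\mu+1}),\qquad a\ne0.$$

Define

$$A=\tfrac12f''(x^*),\qquad B=\tfrac12G''(x^*),\qquad \ell(w)=2A(\phi,w),\qquad b=B(\phi,\phi).$$

If $\mu\ge3$, then $A(\phi,\phi)=0$, while regularity would require $A=0$. Our standing assumption is instead:

**(I)** $3\le\mu<\infty$ and $\chi:=\ell(b)\ne0$.

The first theorem needs a little more. For $w\in X$ with $\ell(w)\ne0$, define $Q_m(w)=w_m$ by

$$\begin{aligned}\sigma_0&=\frac{A(w,w)}{\ell(w)}\phi-w,& w_1&=B(\sigma_0,\sigma_0),\\ \sigma_j&=-\frac{2A(\sigma_0,w_j)}{\ell(w)}\phi-w_j,& w_{j+1}&=2B(\sigma_0,\sigma_j)\quad(j\ge1).\end{aligned} \tag{1.3}$$

**(G$_m$)** The vectors $b_0=b$, $b_{i+1}=Q_m(b_i)$ satisfy $\ell(b_i)\ne0$ whenever $2(m+1)^i\le\mu-2$.

If $\mu\le2m+3$, then (G$_m$) follows from (I). Hence (I) and all the (G$_m$) together say that finitely many rational functions of $A$ and $B$ are nonzero. They all hold if $\chi\ne0$, $A(b,b)=0$ and $B(b,b)=b$. Therefore, when $2\le\dim E<\infty$, they hold outside a proper algebraic subset of the pairs $(A,B)$ with $A(\phi,\phi)=0$. This is the sense in which our roots are generic.

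List all the iterates of $S^{(m)}$, including the intermediate ones, as $z_0,z_1,\dots$, so that $x_n=z_{nm}$. We say that they *converge linearly* if they are defined, differ from $x^*$, and satisfy

$$\liminf_{i\to\infty}\frac{\|\tilde z_{i+1}\|}{\|\tilde z_i\|}>0,\qquad \limsup_{i\to\infty}\|\tilde z_i\|^{1/i}<1. \tag{1.4}$$

The errors need not be monotone, and their ratios need not have a limit. The sequences described by (1.2) satisfy (1.4).

**THEOREM 1.1.** *Assume* (I), (G$_m$) *and* $\mu\ge4$.

(a) *Let $m\ge2$. If some sequence of iterates of $S^{(m)}$ converges linearly to $x^*$, then*

$$3^m-1\ \text{ divides }\ \mu-3\qquad\text{or}\qquad 3(m+1)\ \text{ divides }\ \mu. \tag{1.5}$$

(b) *Let $m=1$ and let $\mu$ be even. Some Newton sequence converges linearly to $x^*$ if and only if $\mu$ is a power of two. In that case there is an open set of initial iterates, with $x^*$ in its closure, from which every $\log_2\mu$ steps multiply the error by a factor tending to $1-1/\mu$.*

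Condition (1.5) fails for every $m\ge2$ with $m>\mu/3-1$. In particular, it fails for all $m\ge2$ when $4\le\mu\le8$. At a generic root of multiplicity $6$, or of any multiplicity $\mu\equiv\pm2\pmod 6$ that is not a power of two, no value of $m$ and no initial iterate give linear convergence. We do not claim that (1.5) is sufficient, but an example with $m=2$ and $\mu=259$ shows that its first alternative cannot be deleted. The theorem does not exclude sublinear convergence, or convergent sequences that violate the first condition in (1.4).

The closest earlier work is that of Griewank and Osborne [6]. They found that at irregular singularities Newton's method may converge, diverge or behave chaotically, depending on parameters of the problem. Our reduction to a scalar recurrence is in the spirit of their analysis. Here, however, the recurrence acts on integer exponents, and the obstruction is the same for all generic $F$. We know of no earlier analysis of $S^{(m)}$, $m\ge2$, at irregular roots.

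The geometry is as follows. A Newton step from $\Gamma$ multiplies $t$ by about $1-1/\mu$, but ends at a distance of order $t^2$ from $\Gamma$. The old derivative is so nearly singular that one more step with it leaves the neighborhood. Fresh derivatives do not in general repair the damage either. They send a distance $|t|^\lambda$ to $|t|^{2\min(\lambda,\mu-\lambda)}$, so the exponent follows a tent map. A derivative frozen at a point *off* $\Gamma$, however, brings the iterates to within $O(|t|^\mu)$ of $\Gamma$ and holds them there. This suggests using the derivatives alternately once and $m$ times.

Our initial iterates will lie in

$$V(\rho,\theta)=\{x\mid 0<\|\tilde x\|\le\rho,\ \ |\ell(\tilde x)|\ge\theta\|\tilde x\|,\ \ |A(\tilde x,\tilde x)|\ge\theta\|\tilde x\|^2\}.$$

In finite dimensions, any union $\bigcup_{\theta>0}V(\rho(\theta),\theta)$ with $\rho(\theta)>0$ is a starlike set of density one at $x^*$, of the kind considered in [5].

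**THEOREM 1.2.** *Assume* (I), *$\mu\ge4$ and $m\ge\mu-1$. For every $\theta>0$ there is $\rho>0$ such that the following hold for all $x_0\in V(\rho,\theta)$.*

(a) *The iterates of $S^{(m)}$ leave a fixed ball about $x^*$ during the second cycle:* $\|\tilde z_{m+2}\|\ge|\chi|/(2|a|\mu^4)$.

(b) *The alternating sequence $x_{n+1}=S^{(1)}(S^{(m)}(x_n))$ is defined and converges to $x^*$, with*

$$\lim_{n\to\infty}\|\tilde x_{n+1}\|/\|\tilde x_n\|=1-1/\mu .$$

The method in (b) takes only unmodified steps and needs only an upper bound for $\mu$. At a generic sextuple root it converges linearly, although neither of its two constituents can.

If $\mu$ is known, the Newton step can be replaced by an extrapolation. Given $x_n$, run one cycle (1.1), put $y=y_{m-2}$, $s=s_{m-2}$, $s'=s_{m-1}$, and set

$$\omega=\frac{\|s\|}{\|s\|-\|s'\|},\qquad x_{n+1}=y+\Big(\mu\omega-\frac{\mu-1}{2}\Big)s-C\|\omega s\|^\alpha\,\omega s. \tag{1.6}$$

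**THEOREM 1.3.** *Assume* (I), *and let $m\ge2\mu-1$ and $\theta>0$. Suppose either that $1/3<\alpha<1$ and $C\ne0$, or that $\alpha=1$ and $|C|$ exceeds a constant depending on $F$, $m$ and $\theta$. Then there is $\rho>0$ such that, for $x_0\in V(\rho,\theta)$, the sequence* (1.6) *is defined and converges to $x^*$ with q-order $1+\alpha$.*

This theorem includes all triple roots satisfying (I), however Newton's method behaves there. The last term in (1.6) is the correction of Kelley and Suresh [9], and the weight $\mu\omega$ is of the modified Aitken type studied in [1]. Alternating short steps toward a manifold with a long step along it has been used for gradient descent by Davis, Drusvyatskiy and Jiang [3].

Other fast methods for one-dimensional null spaces do not need (I). Li and Zhi [10] obtain quadratic convergence for polynomial systems by using higher derivatives. Karapetyants, Kolmogorov and Zapata [7] obtain r-superlinear convergence for analytic systems with first derivatives, a homotopy and a bordered Newton corrector. Theorem 1.3 gives q-quadratic convergence with a single factorization of $F'$ per step and no auxiliary system. It is a result in exact arithmetic, and we do not study the cancellation in the denominator of $\omega$.

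The proofs occupy Section 2, and Section 3 contains the examples.

## 2. Analysis of a Shamanskii Cycle

Consider one cycle with base point $x$. Let $(t_j,v_j)$ be the coordinates of $y_j$, and put

$$e_j=y_j-x,\quad h_j=t_j-t_0,\quad \Delta_j=t_{j+1}-t_j,\quad d=\Phi_t(t_0,v_0),\quad \epsilon=\|v_0\|,\quad \tau=|t_0|+\epsilon .$$

The symbols $O$, $o$ and $\asymp$ refer to the limit in which the points involved tend to $x^*$, with $m$ fixed. Note that $\tau\asymp\|\tilde x\|$.

Let $s\in E$ and $P_Ns=\Delta\phi$. Since $G'(x)=P_X+O(\tau)$, the pair $(\Delta,G'(x)s)$ determines $s$, and

$$s=\Delta\phi+G'(x)s+O\big(\tau(|\Delta|+\|G'(x)s\|)\big). \tag{2.1}$$

Also $f'(x)s=d\Delta+\Phi_v(t_0,v_0)G'(x)s$. Hence $F'(x)$ is invertible exactly when $d\ne0$, and then the steps satisfy

$$G'(x)s_j=-v_j,\qquad d\Delta_j=-\Phi(t_j,v_j)+\Phi_v(t_0,v_0)v_j. \tag{2.2}$$

The function $\Phi$ has no linear part, and its quadratic part is $t\ell(v)+A(v,v)$. We use the identities

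$$\Phi(t_j,v_j)=g(t_j)+\int_0^1\Phi_v(t_j,\xi v_j)v_j\,d\xi,$$

$$v_{j+1}=M_js_j,\qquad M_j=\int_0^1[G'(y_j+\xi s_j)-G'(x)]\,d\xi. \tag{2.3}$$

Taylor's theorem then gives

$$d=g'(t_0)+\ell(v_0)+o(\epsilon), \tag{2.4}$$

$$d\Delta_j=-g(t_j)-h_j\ell(v_j)+A(2v_0-v_j,v_j)+o\big((|h_j|+\epsilon+\|v_j\|)\|v_j\|\big), \tag{2.5}$$

$$v_{j+1}=B(2e_j+s_j,s_j)+o\big((\|e_j\|+\|s_j\|)\|s_j\|\big). \tag{2.6}$$

Formula (2.5) requires only $x$ and $y_j$ to be near $x^*$. Formula (2.6) requires this of $y_{j+1}$ as well.

We first consider base points that are well away from $\Gamma$.

**LEMMA 2.1.** *Assume* (I), *fix $K$, and suppose that*

$$0<\epsilon\le K|\ell(v_0)|,\qquad \tau^\mu\le K\epsilon^2. \tag{2.7}$$

*Then $d=\ell(v_0)(1+o(1))$ and, for $0\le j\le m$,*

$$e_j=O(\epsilon),\qquad v_j=O(\epsilon^{j+1}+\tau^\mu),\qquad s_j=O(\epsilon^{j+1}+\tau^\mu/\epsilon). \tag{2.8}$$

*The constants depend only on $F$, $m$ and $K$.*

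*Proof.* We have $g'(t_0)=O(\epsilon^{2-2/\mu})=o(\epsilon)$, so (2.4) gives the first assertion. The bounds on $e_j$ and $v_j$ hold for $j=0$. If they hold for $j$, then (2.5) gives $d\Delta_j=O(\tau^\mu+\epsilon\|v_j\|)$, and (2.1) gives the bound on $s_j$. In particular $s_j=O(\epsilon)$. Hence $e_{j+1}=O(\epsilon)$, and $v_{j+1}=O(\epsilon\|s_j\|)$ by (2.3). ∎

For fixed $\theta$ and small $\rho$, the points of $V(\rho,\theta)$ satisfy (2.7) with $\epsilon\asymp\tau$. By (2.5), $\Delta_0=A(v_0,v_0)/\ell(v_0)+o(\tau)$, and the later steps are $O(\tau^2)$. Thus

$$t_j=\frac{A(\tilde x,\tilde x)}{\ell(\tilde x)}+o(\tau),\qquad |t_j|\asymp\tau\qquad(x\in V(\rho,\theta),\ 1\le j\le m). \tag{2.9}$$

Next we consider base points close to $\Gamma$.

**LEMMA 2.2.** *Assume* (I), *$\mu\ge4$ and $t_0\ne0$.*

(a) *If $v_0=o(|t_0|^{\mu-1})$, then $d\ne0$ and*

$$t_1=\Big(1-\frac1\mu+o(1)\Big)t_0,\qquad v_1=\frac{t_0^2}{\mu^2}(b+o(1)),\qquad \Delta_1=\frac{\chi+o(1)}{a\mu^4}\,t_0^{4-\mu}.$$

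(b) *If $v_0=O(|t_0|^{\mu-1})$, $d\ne0$ and $y_1\to x^*$, then $\Delta_1$ is bounded away from zero.*

*Proof.* In both cases (2.4) and (2.5) give $d=O(|t_0|^{\mu-1})$ and $dh_1=-at_0^\mu(1+o(1))$. Hence $t_0=O(h_1)$. In case (a) we have more precisely $d=\mu at_0^{\mu-1}(1+o(1))$, so $h_1=-(t_0/\mu)(1+o(1))$ and $y_1\to x^*$.

In both cases, (2.1) and (2.6) now give $v_1=h_1^2(b+o(1))$. Since $g(t_1)=O(h_1^4)$, (2.5) gives $d\Delta_1=-(\chi+o(1))h_1^3$. This proves (a). In case (b) it shows that $|\Delta_1|$ is at least a positive constant times $|t_0|^{4-\mu}$. ∎

*Proof of Theorem* 1.2. Let

$$U(\rho_1)=\{x\mid 0<|t|\le\rho_1,\ \|v\|\le|t|^{\mu-1/2}\}.$$

Since $m+1\ge\mu$, (2.8) and (2.9) show that $S^{(m)}(x_0)$ has $v=O(|t|^\mu)$. Given $\rho_1$, this point therefore lies in $U(\rho_1)$ once $\rho$ is small. Part (a) follows from (2.1) and the formula for $\Delta_1$ in Lemma 2.2(a).

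For part (b), take a point of $U(\rho_1)$ with first coordinate $t$. By Lemma 2.2(a), a Newton step leads to a point with coordinates $(1-1/\mu+o(1))t$ and $\mu^{-2}t^2(b+o(1))$. Because $\chi\ne0$ and $\mu\ge4$, that point satisfies (2.7) with $K$ depending only on $F$. By (2.8), the following cycle changes the first coordinate by $O(t^2)$ and ends with $v=O(|t|^\mu)$.

Thus, for small $\rho_1$, the map $S^{(m)}\circ S^{(1)}$ sends $U(\rho_1)$ into itself and multiplies $t$ by $1-1/\mu+o(1)$. At all these points $\|\tilde x\|=|t|(1+o(1))$, and (b) follows. ∎

For Theorem 1.1 we must also follow the intermediate distances from $\Gamma$. Say that a sequence of base points tending to $x^*$ has *type* $(\lambda,w)$ if

$$v_0=c\,(w+o(1)),\qquad |c|\asymp|t_0|^\lambda,$$

where the integer $\lambda\ge2$ and the vector $w\in X$ are fixed and $c$ is a scalar. Then $\tau=|t_0|(1+o(1))$.

**LEMMA 2.3.** *Assume* (I). *Let the base points have type $(\lambda,w)$, with $2\le\lambda\le\mu-2$ and $\ell(w)\ne0$.*

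(A) *If $\lambda\le\mu/2$, then $h_m=O(\tau^2)$ and $v_m=O(\tau^{(m+1)\lambda}+\tau^\mu)$. If also $(m+1)\lambda<\mu$, then $v_m=c^{m+1}(Q_m(w)+o(1))$.*

(B) *If $\lambda>\mu/2$, and either $m=1$ or $\lambda<2\mu/3$, then $h_m=O(\tau^2)$ and $v_m=(2m-1)h_1^2(b+o(1))$, where $|h_1|\asymp\tau^{\mu-\lambda}$.*

(C) *If $\lambda>2\mu/3$ and $y_1,\dots,y_m\to x^*$, then $v_m=h_m^2(b+o(1))$ and $|h_m|\asymp\tau^{\nu_m}$, where*

$$\nu_j=3^{j-1}\mu-(3^j-1)\lambda/2. \tag{2.10}$$

*Proof.* Since $\lambda<\mu-1$, (2.4) gives $d=c(\ell(w)+o(1))$.

In case (A), Lemma 2.1 applies and gives the first statement. Suppose that $(m+1)\lambda<\mu$. Then $g(t_j)=o(c^{j+2})$ for $j<m$. Equations (2.1), (2.5) and (2.6) give $s_0=c(\sigma_0+o(1))$ and $v_1=c^2(w_1+o(1))$. For $1\le j<m$ we have $e_j=c(\sigma_0+o(1))$. If $v_j=c^{j+1}(w_j+o(1))$, then (2.5) becomes

$$d\Delta_j=-2A(h_j\phi-v_0,v_j)+o(c^{j+2})=-c^{j+2}\big(2A(\sigma_0,w_j)+o(1)\big).$$

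Hence $s_j=c^{j+1}(\sigma_j+o(1))$ and $v_{j+1}=c^{j+2}(w_{j+1}+o(1))$, in the notation of (1.3). This proves (A).

Now let $\lambda>\mu/2$. Then $\epsilon^2=o(\tau^\mu)$, so

$$dh_1=-at_0^\mu(1+o(1)),\qquad |h_1|\asymp\tau^{\mu-\lambda},\qquad \epsilon=o(h_1). \tag{2.11}$$

Therefore $e_1=h_1(\phi+o(1))$ and $v_1=h_1^2(b+o(1))$. As $\mu-\lambda\ge2$, this proves (B) for $m=1$.

If $\lambda<2\mu/3$, then $h_1^3=o(\tau^\mu)$, so $g(t_j)$ dominates (2.5) as long as $e_j=O(h_1)$ and $v_j=O(h_1^2)$. By induction, $s_j=h_1(\phi+o(1))$ and $v_{j+1}=(2j+1)h_1^2(b+o(1))$. This proves (B).

In case (C) we show by induction that

$$e_j=h_j(\phi+o(1)),\qquad v_j=h_j^2(b+o(1)),\qquad |h_j|\asymp\tau^{\nu_j},\qquad \nu_j\le\mu-\lambda .$$

This holds for $j=1$. Suppose that it holds for some $j<m$. The integer $\nu_j$ is positive because $h_j\to0$. Hence $g(t_j)=O(\tau^\mu)$, which is $o(h_j^3)$ because $3\nu_j<\mu$. So (2.5) gives

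$$d\Delta_j=-(\chi+o(1))h_j^3. \tag{2.12}$$

Since $2\nu_j<\lambda$, we have $h_j=o(\Delta_j)$. The assertion for $j+1$ follows from (2.1) and (2.6), with $\nu_{j+1}=3\nu_j-\lambda<\nu_j$. ∎

*Proof of Theorem* 1.1. Suppose either that $m\ge2$ and (1.5) fails, or that $m=1$ and $\mu$ is even but not a power of two. We assume (1.4) and derive a contradiction.

By the first condition in (1.4), the error of each iterate bounds the preceding $m$ errors up to a constant factor. Hence (2.3) gives $G(z_i)=O(\|\tilde z_i\|^2)$, and so $\|\tilde z_i\|=|t(z_i)|(1+o(1))$. Put $T_n=|t(x_n)|$, choose $r$ with $\limsup T_n^{1/n}<r<1$, and let

$$P=\{n\mid T_{n+1}\le rT_n\}.$$

The ratios $T_{n+1}/T_n$ are eventually bounded away from zero. If $P$ had density zero, we would therefore have $\liminf T_n^{1/n}\ge r$. So $P$ is infinite, and it suffices to prove that its gaps tend to infinity. In what follows $n\to\infty$ within $P$.

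Consider the cycle based at $x_n$. All its errors are $\asymp\tau$. Moreover $v_j=O(\tau^2)$, $e_j=h_j\phi+O(\tau^2)$ and $|h_m|\asymp\tau$.

We claim that $h_j=o(\tau)$ for $j<m$. Otherwise let $i$, with $1\le i<m$, be the first index for which this fails, and pass to a subsequence on which $|h_i|\asymp\tau$. With $j=i-1$, (2.5) gives $d\Delta_{i-1}=o(\tau^3)$, so $d=o(\tau^2)$. By (2.6), $v_i=h_i^2(b+o(1))$. With $j=i$, (2.5) then gives $d\Delta_i=-\chi h_i^3+o(\tau^3)$. Thus $|\Delta_i|/\tau\to\infty$, which is impossible.

It follows from the claim and (2.6) that $v_m=h_m^2(b+o(1))$. So the points $x_{n+1}$ have type $(2,b)$.

Call a type $(\lambda,b_i)$ *admissible* if $\lambda$ is even, $2(m+1)^i\le\lambda\le\mu-2$, and in addition

- $\lambda\ne2\mu/3$ when $m\ge2$;
- $\lambda\equiv\pm2^l\pmod\mu$ for some $l\ge1$ when $m=1$.

The type $(2,b_0)$ is admissible, and by (G$_m$) Lemma 2.3 applies to every admissible type. Suppose that the points $x_{n+L}$ have an admissible type. We show that the cycles based at them have $h_m=O(\tau^2)$, and that the points $x_{n+L+1}$ again have an admissible type.

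First let $m=1$. Then $\lambda\ne\mu/2$, since otherwise $\mu$ would divide $2^{l+1}$. By (A) or (B), $h_1=O(\tau^2)$, and the new type is $(2\lambda,b_{i+1})$ or $(2\mu-2\lambda,b_0)$. Its exponent is even and less than the even number $\mu$, and is congruent to $\pm2^{l+1}$. So it is admissible.

Now let $m\ge2$. In case (C), $\nu_m$ is a positive integer. If $\nu_m=1$, then (2.10) and the evenness of $\lambda$ give $3^{m-1}\mu\equiv1\pmod{3^m-1}$. Multiplying by $3$ gives $\mu\equiv3\pmod{3^m-1}$, which we have excluded. Hence $h_m=O(\tau^2)$ in all three cases.

We cannot have $v_m=O(\tau^{\mu-1})$, since by Lemma 2.2(b) the second step of the next cycle would then fail to tend to zero. The new type is therefore

$$((m+1)\lambda,\,b_{i+1}),\qquad (2\mu-2\lambda,\,b_0)\qquad\text{or}\qquad(2\nu_m,\,b_0)$$

in cases (A), (B) and (C) respectively, and its exponent is even and at most $\mu-2$. In case (A) the exponent differs from $2\mu/3$, since otherwise $\mu=3(m+1)(\lambda/2)$. In case (B) it exceeds $2\mu/3$. In case (C) it is at most $2(\mu-\lambda)<2\mu/3$. So the new type is admissible.

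By induction, $T_{n+L+1}/T_{n+L}\to1$ for each fixed $L\ge1$. Thus $n+L\notin P$ for all large $n\in P$, and the gaps of $P$ tend to infinity. This contradiction proves (a) and the necessity in (b).

Finally, let $m=1$ and let $\mu$ be a power of two. Take any sequence of points of $U(\rho_1)$ tending to $x^*$. By Lemma 2.2(a), one Newton step multiplies $t$ by $1-1/\mu+o(1)$ and produces type $(2,b)$. By (A) and (G$_1$), the following steps each change $t$ by $O(t^2)$ and double the exponent until it equals $\mu/2$. One more step changes $t$ by $O(t^2)$ and gives $v=O(|t|^\mu)$.

Since the sequence was arbitrary, $\log_2\mu$ Newton steps map $U(\rho_1)$ into itself when $\rho_1$ is small, and they multiply $t$ by $1-1/\mu+o(1)$. The interior of $U(\rho_1)$ is the required open set. ∎

*Proof of Theorem* 1.3. Put $p=m-2\ge2\mu-3$ and $t=t_p$. We first analyze one step under the assumptions

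$$0<\epsilon\le K|\ell(v_0)|,\qquad \tau^\mu\le\epsilon^2,\qquad \tau\le K|t|, \tag{2.13}$$

where $K\ge1$. The constants in the $O$ terms up to (2.18) depend only on $F$, $m$ and $K$. Let $\beta=\tau^\mu/\epsilon$ and $\eta=\beta/\tau$. Then

$$\beta\le\epsilon\le\tau,\qquad \eta^2\le\tau^{\mu-2}\le\tau,\qquad \epsilon^{p+1}\le\epsilon^{2\mu-2}\le\beta^2. \tag{2.14}$$

Write $\delta v_j=v_{j+1}-v_j$, and define $\delta s_j$ and $\delta\Delta_j$ likewise. Subtracting consecutive equations (2.2) gives $G'(x)\,\delta s_j=-\delta v_j$ and

$$d\,\delta\Delta_j=-[g(t_{j+1})-g(t_j)]+O\big(\|v_j\|\,\|s_j\|+\epsilon\|\delta v_j\|\big). \tag{2.15}$$

By (2.1) and (2.8),

$$\delta s_j=O\big((\eta+\epsilon^j)(\epsilon^{j+1}+\beta)+\|\delta v_j\|\big)=O\big(\epsilon^{j+1}+\eta\beta+\|\delta v_j\|\big).$$

In (2.3) we have $M_j=O(\epsilon)$ and $M_{j+1}-M_j=O(\|s_j\|+\|s_{j+1}\|)$. Since $\epsilon\eta\le\beta$, it follows that

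$$\delta v_{j+1}=M_{j+1}\,\delta s_j+(M_{j+1}-M_j)s_j=O\big(\epsilon\|\delta v_j\|+\epsilon^{j+2}+\beta^2\big).$$

Starting from $\delta v_0=O(\epsilon)$, we obtain $\delta v_j=O(\epsilon^{j+1}+\beta^2)$. With (2.8) and (2.14), this yields

$$\delta v_p=O(\beta^2),\qquad v_p=O(\tau^\mu). \tag{2.16}$$

Now (2.5) gives $d\Delta_p=-at^\mu(1+O(\tau))$. So $|\Delta_p|\asymp\beta$, and $s=\Delta_p(\phi+O(\tau))$ by (2.1). Put $\gamma=-\Delta_p/t$. Then $|\gamma|\asymp\eta$, $\gamma^2=O(\tau)$ and $\beta^2\asymp\tau|\gamma\Delta_p|$. Expanding $g'$, we find

$$g(t+\Delta_p)-g(t)=\mu at^{\mu-1}\Delta_p\Big(1-\frac{\mu-1}2\gamma+O(\tau)\Big).$$

Substituting this in (2.15), and using (2.1) and (2.16), we get

$$s'=s+\delta s_p=\Big[1-\mu\gamma\Big(1-\frac{\mu-1}2\gamma\Big)\Big]s+O(\tau|\gamma|\,\|s\|).$$

Taking norms shows that $\omega$ is defined and that

$$\frac1\omega=\mu\gamma\Big(1-\frac{\mu-1}2\gamma+O(\tau)\Big),\qquad \mu\omega-\frac{\mu-1}2=\frac{1+O(\tau)}{\gamma}. \tag{2.17}$$

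In particular $\omega s=-(t/\mu)(\phi+o(1))$. The new iterate $x_+$ therefore has first coordinate

$$t_+=C\mu^{-1-\alpha}|t|^\alpha t\,(1+o(1))+O(t^2). \tag{2.18}$$

For fixed $C$, the vector $z=x_+-y$ is $s$ times a scalar $(1+o(1))/\gamma$, so $z=-t(\phi+o(1))$. Also $G'(y)s=\delta v_p+O(\|s\|^2)=O(\beta^2)$. Hence $G'(y)z=O(\beta^2/\eta)=O(\eta\tau^2)=o(t^2)$. Since $v_p=o(t^2)$, the second coordinate of $x_+$ is

$$v_+=v_p+G'(y)z+B(z,z)+o(t^2)=t^2(b+o(1)). \tag{2.19}$$

It remains to show that the step can be repeated. Let $K_0=\max(3,2\|b\|/|\chi|)$, and let $c_1$ be the constant in the bound $|h_p|\le c_1\epsilon$ that Lemma 2.1 gives for $K=K_0$. Let $R$ be the set of points in a small ball about $x^*$ for which

$$0<\epsilon\le K_0|\ell(v_0)|,\qquad \tau^\mu\le\epsilon^2,\qquad |t_0|\ge2(c_1+1)\epsilon. \tag{2.20}$$

On $R$ we have $|t|\ge|t_0|/2\ge\tau/3$, so (2.13) holds with $K=K_0$. By (2.9), it also holds on $V(\rho,\theta)$ for small $\rho$, with a constant depending on $\theta$. Fix a $K$ that serves for both sets. It does not depend on $C$.

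We check (2.20) at $x_+$, taking the ball and $\rho$ small after $C$ has been chosen. The first condition follows from (2.19). The second follows from (2.18) and (2.19), because $\mu(1+\alpha)>4$. The third holds if $\alpha<1$ and $C\ne0$. It also holds if $\alpha=1$ and $|C|$ is large, because the constant in the last term of (2.18) is independent of $C$.

Moreover $\|\tilde x_+\|=O(\|\tilde x\|^{1+\alpha})$. Hence the step maps $V(\rho,\theta)$ and $R$ into $R$, and the iterates converge with q-order $1+\alpha$. ∎

## 3. Examples

In these examples $E=\mathbf R^2$, with coordinates $(t,u)$, and $x^*=0$. All of them have $\phi=(1,0)$, $b=(0,1)$, $A(x,x)=tu$ and $\chi=1$. The only directions excluded in Theorems 1.2 and 1.3 are thus the coordinate axes.

The first example has a quadruple root:

$$F(t,u)=\begin{pmatrix}t^4+t(u+t^2)\\ u+t^2\end{pmatrix}. \tag{3.1}$$

Here (2.2) and (2.3) reduce to the exact recurrences

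$$(4t_0^3+v_0)\Delta_j=-t_j^4-h_jv_j,\qquad v_{j+1}=h_{j+1}^2-h_j^2 .$$

From any point of $\Gamma$ other than $0$ we get $t_1=3t_0/4$, $v_1=t_0^2/16$ and

$$t_2=\frac{687}{1024}\,t_0+\frac1{256}.$$

The coefficient $687/1024$ is the ratio $r_{3,2}$ of (1.2). The additional term $1/256$ is present however close to the root one starts.

Next consider

$$F(t,u)=\begin{pmatrix}at^\mu+tv\\ v\end{pmatrix},\qquad v=u+t^2+u^2. \tag{3.2}$$

Since $A(b,b)=0$ and $B(b,b)=b$, we have $Q_m(cb)=2^{m-1}c^{m+1}b$, and every (G$_m$) holds. Take $\mu=6$. After a Newton step from $\Gamma$, the exponents for Newton's method run $2,4,4,\dots$. By Theorem 1.1, no $S^{(m)}$ has a linearly convergent sequence. Yet alternating $S^{(5)}$ with $S^{(1)}$ gives convergence with ratio $5/6$. The scheme (1.6), with $m=11$, $\alpha=1$ and $|C|$ large, converges q-quadratically.

Finally, we show that the first alternative in (1.5) can occur. Take $a=-1$, $\mu=259$ and $m=2$ in (3.2), so that $3^m-1=8$ divides $\mu-3$. Start from a point with $v=\zeta t^2$, where $\zeta>0$. By Lemma 2.3, five cycles take the exponent through

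$$2,\ 6,\ 18,\ 54,\ 162,\ 194.$$

At the end of them, $v$ is asymptotic to a positive constant times $\zeta^{-162}t^{194}$. In the sixth cycle, (2.11) and (2.12) give

$$h_2=-\frac{t^{777}}{v^4}(1+o(1))=-\kappa\zeta^{648}\,t\,(1+o(1))$$

for some constant $\kappa>0$, and $v_2=h_2^2(1+o(1))$. With $\xi=\kappa\zeta^{648}$, the six cycles therefore act by

$$t\mapsto(1-\xi+o(1))\,t,\qquad \zeta\mapsto\Big(\frac{\xi}{1-\xi}\Big)^2+o(1),$$

uniformly for $\xi$ in compact subsets of $(0,1)$.

Choose $J=[\zeta_1,\zeta_2]\subset(0,\kappa^{-1/648})$ so that the limiting map sends $\zeta_1$ below $\zeta_1$ and $\zeta_2$ above $\zeta_2$. Fix a small initial $t>0$. By the intermediate value theorem there are nested closed intervals $J=J_0\supset J_1\supset\cdots$ of initial values of $\zeta$ such that, on $J_n$, the value of $\zeta$ after $6n$ cycles ranges over exactly $J$. For a point common to all the $J_n$, every six cycles multiply $t$ by a factor in a fixed compact subset of $(0,1)$. Within each group of six cycles, every step but the last changes $t$ by $O(t^2)$. This sequence satisfies (1.4).

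We do not know whether the second alternative in (1.5) is needed.
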